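# LEARNED ROUTES OBEY A SHARP FIRST-PASSAGE LAW FOR GROKKING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A network that groks fits its training set early and generalizes much later. For mixture-of-experts circuits with weight decay, Anonymous (2027) determined this delay up to a bounded remainder, provided that the route is fixed in advance. Their method, ComRoute, instead learns the route. We remove the fixed-route hypothesis. For a top-1 router trained jointly with the experts by straight-through gradients and the Jensen–Shannon loss of ComRoute, we obtain the generalization time in closed form, again with a bounded remainder, under stated conditions on the router. The fixed-route theorem is the one-expert case. In general, its formula needs a correction at leading order, because the router reorganizes while the experts' outputs are still negligible. We also prove that computation-aligned grouping is optimal, up to a bounded time, among all time-varying top-1 routes, and that strong weight decay on the router approaches this optimum without group labels.

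## 1 INTRODUCTION

The long wait between memorization and generalization in grokking (Power et al., 2022) raises a quantitative question: which training choices control its length? Anonymous (2027) identify parameter sharing as one such choice. In a model with private memory and reusable circuits initialized at scale $\alpha$, their Theorem 1 gives the generalization time
$$T(\delta)=\frac{L}{2r_\delta}+O(1),\qquad L=\log(\alpha^{-2}),$$
where the growth rate $r_\delta$ is determined by a fixed route. That theorem contains no trainable router and no routing loss, and it takes the route of held-out examples as given. It therefore leaves open how long training with ComRoute takes.

We answer this question for the same kind of circuit, with the route learned. Three effects determine the answer.

1. The routing loss selects, in bounded time, a *seed route* that is constant on each group.
2. Router weight decay $\nu$ shrinks the logits like $e^{-\nu t}$ without changing this route.
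3. The strongest expert, growing like $\alpha^2e^{2r_*t}$, overtakes the logits near time $L/\rho$, where $\rho=\nu+2r_*$. It then captures every example coupled to it.

A reusable component consequently emerges at time
$$\frac{L}{2r}\left(1+\frac{2(r-r^0)}{\rho}\right)+O(1).$$
Here $r$ is its rate when its whole rule is pooled, and $r^0$ is its rate in the capturing expert under the seed route. For a single component with $0<r^0<r$, the leading term lies strictly between $L/(2r)$ and $L/(2r^0)$. The fixed-route formula thus fails whether it is evaluated at the seed route or at the final route.

Theorem 1 proves this law and describes the whole held-out error curve. Proposition 2 shows that no adaptive route improves on aligned grouping by more than a bounded time. Theorem 3 compares learned routers under different groupings, and gives conditions for the ordering reported by Anonymous (2027): aligned, then matched-random, then weight decay alone.

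## 2 LEARNED PARAMETER SHARING ANALYSIS

The experts, private memory and sectors follow Anonymous (2027). The routing rule and routing loss are those of their experiments. All proofs are in the appendices.

### 2.1 Model, router, and generalization time

**Definition 1 (Learned-route circuit).** The $N$ training examples are divided into cells $b\in\mathcal B$ of mass $p_b>0$. The examples in a cell share a rule $c(b)$ and a router input $x_b$. The held-out law is a mixture of finitely many further cells, each with a rule and a router input.

Each of $K$ experts holds the same finitely many features $\phi_a$ and outputs $o_k=\sum_a z_{ka}\phi_a$, where $z_{ka}=u_{ka}v_{ka}$. The router has logits $w_b=Wx_b\in\mathbb R^K$ and selects $k(b)\in\arg\max_k w_{bk}$. On training example $i$ in cell $b$, the prediction is
$$\widehat y_i=o_{k(b)}(i)+m_i,\qquad m_i=\sqrt{\kappa N}\,h_i,$$
with $\kappa>0$. The private memory $m$ is absent on held-out examples.

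A *grouping* $\mathcal G$ is a partition of $\mathcal B$. Let $G(b)$ be the group of $b$ and $p_G$ the mass of $G$. With $q_b=\operatorname{softmax}(w_b)$, the ComRoute loss is
$$\mathcal L_{\rm route}=\sum_b\omega_b\,\mathrm{JS}(q_b\,\|\,\bar q_{G(b)}),\qquad \bar q_G=\sum_{b\in G}\frac{p_b}{p_G}q_b,\qquad \omega_b=\frac{p_b}{|\mathcal G|\,p_{G(b)}}.$$
The *aligned* grouping is the partition by rules. The *ungrouped* arm uses singletons, for which this loss vanishes.

**Assumption 1 (Training and initialization).** *The parameters follow gradient flow on*
$$\frac1{2N}\sum_i(\widehat y_i-y_i)^2+\mu\mathcal L_{\rm route}+\frac\lambda2\big(\|u\|^2+\|v\|^2+\|h\|^2\big)+\frac\nu2\|W\|_F^2,$$
*with $\lambda,\mu,\nu>0$. The prototypes $\bar q_G$ are not differentiated. The one-hot gate is differentiated as if it were $q_b$ (the straight-through rule). Initially $h=0$ and $u_{ka}=v_{ka}=\alpha\sqrt{\zeta_{ka}}$, with $\zeta_{ka}>0$. Everything except $\alpha$, including $W(0)$, is fixed as $\alpha\downarrow0$.*

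When logits tie, cell $b$ may use any probability vector $R_b(t)$ on its maximizers, and its contributions are averaged accordingly. The results hold for every such solution. With $\|\cdot\|_*$ the held-out $L^2$ norm, define
$$\mathcal E(t)=\frac{\|y-\widehat y(t)\|_*^2}{\|y\|_*^2},\qquad T(\delta)=\inf\{t:\mathcal E(t)\le\delta\}.$$

### 2.2 Sectors, seed routes, and their growth

**Assumption 2 (Reusable sectors).** *The features are partitioned into sectors $I_j$, each belonging to a rule $c(j)$. For $a\in I_j$, we have $\phi_a=g_a\Phi_j$, where $\Phi_j$ vanishes outside that rule and $\bar g_j=\max_{a\in I_j}g_a>0$. The functions $\Phi_j$ of a rule are orthonormal in each of its training cells and orthogonal, possibly zero, in each of its held-out cells. In all these cells, $\langle y,\Phi_j\rangle_b=\theta_j\|\Phi_j\|_b^2$ with $\theta_j\ge0$.*

Let $P_j$ be the training mass of rule $c(j)$. Put $\Delta=\kappa+\lambda$, $f=\lambda/\Delta$, and
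$$\beta_j=f\theta_j\bar g_j,\qquad r_j=\beta_jP_j-\lambda,\qquad U_j^\infty=\Big(\theta_j-\frac{\Delta}{\bar g_jP_j}\Big)_+ .$$
Then $r_j$ and $U_j^\infty$ are the growth rate and limiting fit of sector $j$ when one expert receives its whole rule.

**Assumption 3 (Router inputs).** *The training inputs are linearly independent, and $H_{bb'}=\langle x_b,x_{b'}\rangle\ge0$. The relation $H_{bb'}>0$ is an equivalence relation, whose classes we call families. Either every family is one cell (a table router), or every family is a union of rules (a shared router). The projection of each held-out input onto the training span is a nonzero nonnegative combination of inputs from the families that meet its rule.*

One-hot cell codes, reused on held-out examples, give a table router. Concatenating a one-hot rule code with a one-hot cell code gives a shared router, even when held-out cells have new cell codes. Both examples are *separated*, meaning that each family lies within one rule.

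**Definition 2 (Seed route and clusters).** Let $w^0(t)$ be the logits obtained by training the router without the task loss. Lemma 9 gives $\varepsilon_0>0$ such that, for almost every $W(0)$ with $\|W(0)\|_F<\varepsilon_0$, each limit
$$\xi_b=\lim_{t\to\infty}e^{\nu t}w_b^0(t)$$
exists and has a unique largest entry $k^0(b)$. **We fix such a $W(0)$ throughout.** The *seed route* $k^0$ is constant on groups. Its rates are
$$r^0_{kj}=\beta_j\sum_{b:\,c(b)=c(j),\ k^0(b)=k}p_b\;-\;\lambda .$$
Join two training cells if they share a rule, a group or a family. The connected components are *clusters*. Sectors and held-out cells belong to the cluster of their rule. A cluster is *learnable* if it contains a sector with $r_j>0$. For each cluster, set
$$r_*=\max_{k,j}r^0_{kj},\qquad \rho=\nu+2r_*, \tag{1}$$
where $j$ ranges over its sectors.

**Assumption 4 (Leader and coupling).** *In each learnable cluster with $\rho>0$, only one expert $l$, the leader, attains the maximum in (1). For a table router, the rule of some maximizing sector meets every group in that cluster. For a shared router, $\mu\le\mu_0$, where the constant $\mu_0>0$ of Lemma 10 does not depend on $\alpha$ or $W(0)$.*

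Shared routers are thus covered for every grouping. Table routers are covered at every strength $\mu$ for the aligned and ungrouped arms, and for groupings in which every group meets every rule. A tie between leaders is a nontrivial linear equation in the masses $p_b$. Outside finitely many hyperplanes of masses, the leader is therefore unique for every seed route.

### 2.3 First passage and the effect of learning the route

A *timetable* is a vector $\tau$ with $\tau_j\in(0,\infty]$, and with $\tau_j=\infty$ whenever $r_j\le0$. Its error staircase is
$$\mathcal E_\tau(s)=1-\sum_{j:\,\tau_j\le s}\frac{\|\Phi_j\|_*^2}{\|y\|_*^2}\Big[\theta_j^2-(\theta_j-U_j^\infty)^2\Big].$$
A threshold $\delta$ is *regular* for $\tau$ if it lies strictly between two consecutive values of this staircase. We then write $\tau_\delta=\min\{s:\mathcal E_\tau(s)<\delta\}$.

**Theorem 1 (First passage with learned routes).** *Under Assumptions 1–4, define*
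$$\boxed{\ \tau_j=\frac1{2r_j}\left(1+\frac{2(r_j-r^0_{lj})}{\rho}\right)\ } \tag{2}$$
*when $r_j>0$ and $\rho>0$, using the leader $l$ and the value $\rho$ of the cluster of $j$. Set $\tau_j=\infty$ otherwise. For every fixed $S>0$ there is $C$ such that, for all sufficiently small $\alpha$:*

*(i) In each learnable cluster with $\rho>0$, training cells follow the seed route on $[C,L/\rho-C]$. All its cells, including held-out ones, use the leader on $[L/\rho+C,SL]$.*

*(ii) The error curve satisfies*
$$\int_0^{SL}\big|\mathcal E(t)-\mathcal E_\tau(t/L)\big|\,dt\le C .$$

*(iii) For every regular $\delta$,*
$$T(\delta)=\tau_\delta\log(\alpha^{-2})+O(1).$$
*The training MSE reaches any fixed level above $f^2N^{-1}\sum_i y_i^2$ in time $O(1)$.*

**The fixed-route instance.** Take $K=1$, one training cell and one held-out cell, and use the routed columns of any admissible fixed route as features. Then $r^0_{lj}=r_j$, and part (iii) is Theorem 1 of Anonymous (2027). Under their assumptions, a sector without positive gain either has zero target and can be reoriented, or vanishes on held-out data and can be omitted.

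Define the aligned timetable by $\tau^A_j=1/(2r_j)$ for $r_j>0$. A *schedule* is any measurable choice of the probability vectors $R_b(t)$ on training and held-out cells, used in place of the router. It may depend on $\alpha$, on the target and on the entire trajectory.

**Proposition 2 (Optimality among adaptive routes).** *Let Assumptions 1–2 hold, and let $\delta$ be regular for $\tau^A$.*

*(i) For sufficiently small $\alpha$, every schedule has $T(\delta)\ge\tau^A_\delta L-C$, with $C$ independent of the schedule.*

*(ii) Under Assumption 3, aligned grouping with a separated router has $T(\delta)=\tau_\delta^AL+O(1)$. This holds for every $\mu>0$ with a table router, and for $0<\mu\le\mu_0$ with a shared router.*

### 2.4 Aligned grouping versus other learned routes

Write $\bar\beta=\max_j\beta_jP_j$.

**Theorem 3 (Comparison of learned routes).** *Let Assumptions 1–3 hold, and let $\delta$ be regular for $\tau^A$.*

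*(i) Split seeds. If the seed route splits every rule between at least two experts, there is $\gamma>1$ with $T(\delta)\ge\gamma\tau^A_\delta L-O(1)$. This holds for every grouping and every $\mu$, with or without ties between leaders.*

*(ii) Router decay. If Assumption 4 holds and $\nu>2\lambda$, then*
$$T(\delta)\le\Big(1+\frac{2\bar\beta}{\nu-2\lambda}\Big)\tau_\delta^AL+O(1).$$

*(iii) Equal pooled rates. Let Assumption 4 hold, and let $\beta_jP_j=\bar\beta$ whenever $\theta_j>0$. Suppose that each cluster has a leader, whose seed share of each rule in the cluster lies in $[\varphi_-,\varphi_+]$, with $\nu-2\lambda+2\bar\beta\varphi_->0$. Then*
$$\Psi(\varphi_+)\tau^A_\delta L-O(1)\le T(\delta)\le\Psi(\varphi_-)\tau_\delta^AL+O(1),\qquad \Psi(\varphi)=\frac{\nu-2\lambda+2\bar\beta}{\nu-2\lambda+2\bar\beta\varphi}.$$

Part (ii) applies to the ungrouped arm, whose seed route does not depend on $\nu$. Raising the router's decay brings its leading constant arbitrarily close to the optimum, with no group labels in the objective. This remains true when all seed rates are negative, so that a frozen router would never generalize.

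In part (iii), alignment gives $\varphi=1$. If $n$ groups cut every rule nearly evenly and seed distinct experts, then $\varphi\approx1/n$. A nearly even ungrouped seed has $\varphi\approx1/K$. Since $\Psi$ is strictly decreasing, for $1<n<K$ the three arms generalize in that order.

## 3 RELATED WORK

**Grokking and small initialization.** The closest result is Theorem 1 of Anonymous (2027). We use their sector reduction, and Lemma 6(c) extends their invariant-region bound to changing routes. Kim (2026) and Pracher et al. (2026) derive other weight-decay clocks for grokking. For diagonal networks with correlated features, Berthier (2023) and Pesme & Flammarion (2023) find transition times to leading order, and Berthier & Pillaud-Vivien (2026) treat general mirror flows. These three analyses concern a fixed quadratic loss, whereas a learned top-1 route changes the design matrix during training.

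**Training sparse experts.** Saxe et al. (2022) describe a race between shared pathways with prescribed gates, and Sandbrink et al. (2024) study feedback from learned gates. Chen et al. (2022), Kawata et al. (2025) and Liao & Kyrillidis (2025) prove learning guarantees with trained routers and nonlinear experts. The idea that experts guide the router appears in those works. Self-reinforcing expert selection was noted by Shazeer et al. (2017) and is studied in reduced models by Kiselev (2026) and Li et al. (2026). To our knowledge, none of these gives a held-out passage time with bounded remainder for a jointly trained router.

**Latent weights and early alignment.** Helwegen et al. (2019) interpret the magnitude of a straight-through parameter as inertia, and Quist et al. (2023) interpret its decay as gradient filtering. Atanasov et al. (2022) show that a network can align before its output grows. Our capture mechanism draws on these ideas.

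## 4 CONCLUSION

When the route is learned, generalization time depends on the pooled growth rates and on how long the router takes to leave its seed route. Formula (2) accounts for both. With a separated router, aligned grouping removes the second cost and is optimal among adaptive routes. Router weight decay can make that cost an arbitrarily small fraction of the total.

## A PROOF CONVENTIONS

**Guide to the proofs.** Appendix B derives the equations. Appendix C controls the experts under arbitrary schedules, and Appendix D determines the schedule that the router produces. Appendices E and F combine these results.

Constants $C$ may change between lines and depend on the fixed model and on $S$. They never depend on $\alpha$, the schedule or the choice of solution. Terms $o(\cdot)$ refer to $\alpha\downarrow0$ and are uniform on the stated interval. Differential relations hold almost everywhere. When a cell and a sector index the same quantity, they belong to the same rule.

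The tie convention defines an upper semicontinuous differential inclusion with nonempty compact convex values. Such an inclusion has a local solution from every initial point (Filippov, 1988, §7). The bounds in Lemma 6(a) make these solutions global.

## B EXACT REDUCTION

Define
$$U_{kj}=\sum_{a\in I_j}g_az_{ka},\qquad m_{bj}=\langle m,\Phi_j\rangle_b,\qquad E_{bkj}=\theta_j-U_{kj}-m_{bj},\qquad E_{bj}=\sum_kR_{bk}E_{bkj}.$$
For the router, put $\Sigma(q)=\operatorname{diag}(q)-qq^\top$ and
$$s_{bk}=\sum_jE_{bj}U_{kj},\qquad \ell_{bk}=\frac12\log\frac{2q_{bk}}{q_{bk}+\bar q_{G(b)k}},\qquad F_b(w)=-\omega_b\Sigma(q_b)\ell_b .$$

**Lemma 4 (Reduced equations).** *For $a\in I_j$,*
$$\dot z_{ka}=2z_{ka}\Big(g_a\sum_bp_bR_{bk}E_{bkj}-\lambda\Big),\qquad \dot m_{bj}=\kappa E_{bj}-\lambda m_{bj}, \tag{3}$$
$$\dot w_b=-\nu w_b+\sum_{b'}H_{bb'}\big[p_{b'}\Sigma(q_{b'})s_{b'}+\mu F_{b'}(w)\big]. \tag{4}$$
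*Distinct clusters evolve independently. There are constants $\mathcal E_\perp,\pi_{bj}\ge0$, with $\sum_b\pi_{bj}=\|\Phi_j\|_*^2/\|y\|_*^2$, such that*
$$\mathcal E=\mathcal E_\perp+\sum_{b\text{ held out}}\ \sum_{k,j}\pi_{bj}R_{bk}(\theta_j-U_{kj})^2. \tag{5}$$

*Proof.* The difference $u_{ka}-v_{ka}$ solves a homogeneous linear equation and stays zero. Hence $\dot z_{ka}=2u_{ka}\dot u_{ka}$. When cell $b$ uses expert $k$, its residual has coefficient $E_{bkj}$ on $\Phi_j$. This gives the first equation in (3). The second is the projection of $\dot m_i=\kappa(y_i-\widehat y_i)-\lambda m_i$.

The task loss has derivative $-p_bs_{bk}$ in the $k$th gate of cell $b$. The derivative of JS in its first argument is $\ell_b$, and the softmax Jacobian is $\Sigma$. The chain rule gives (4). Each term couples only cells that share a rule, group or family. Finally, (5) is Pythagoras' theorem in each held-out cell. □

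The routing loss has a sign structure that holds for all logits, however large.

**Lemma 5 (Cooperative gaps).** *Fix experts $k\ne l$ and let $d_b=w_{bl}-w_{bk}$. There is a matrix $B(w)$, continuous in $w$, with*
$$F_{bl}-F_{bk}=(B(w)d)_b .$$
*For $b\ne b'$, the entry $B_{bb'}$ is positive if the cells share a group and zero otherwise. The matrix $B_0=B(0)$ satisfies*
$$(B_0d)_b=-\frac{\omega_b}{4K}\big(d_b-\bar d_{G(b)}\big),$$
*where $\bar d_G$ is the mass-weighted group mean.*

*Proof.* Let $\psi(x,y)=\frac x2\log\frac{2x}{x+y}$. Suppressing $b$ and $G(b)$,
$$(F_l-F_k)/\omega=\psi(q_k,\bar q_k)-\psi(q_l,\bar q_l)+\langle q,\ell\rangle(q_l-q_k).$$
Let $\psi_1,\psi_2$ be the averages of the two partial derivatives of $\psi$ along the segment joining these arguments. The right side equals
$$(\langle q,\ell\rangle-\psi_1)(q_l-q_k)-\psi_2(\bar q_l-\bar q_k).$$
Here $\psi_2<0$, because $\partial_y\psi=-x/(2(x+y))$. In every cell, $q_{bl}-q_{bk}=\chi_bd_b$, where $\chi_b>0$ is the logarithmic mean of $q_{bl}$ and $q_{bk}$. Substitution defines $B$ and gives its signs. At $w=0$ we have $\ell=0$, $\psi_1=1/4$, $\psi_2=-1/4$ and $\chi_b=1/K$. □

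The matrix $B_0$ is symmetric and negative semidefinite, and its kernel consists of the vectors that are constant on groups. Thus $HB_0$ is self-adjoint and nonpositive for the inner product defined by $H^{-1}$. In particular, $e^{\mu HB_0t}$ is nonexpansive in that norm and fixes those vectors.

## C EXIT AND SETTLING UNDER CHANGING ROUTES

For any schedule, let $Z_j=\sum_k\sum_{a\in I_j}z_{ka}$ and $X_{kj}(t)=2\int_0^t\sum_bp_bR_{bk}E_{bkj}$. Integrating (3) gives
$$z_{ka}=\zeta_{ka}\alpha^2e^{g_aX_{kj}-2\lambda t}. \tag{6}$$
Define the normalized size of a path of maximal gain, and its *exposure*, by
$$Y_{kj}=\alpha^2e^{\bar g_jX_{kj}-2\lambda t},\qquad \Lambda_{kj}(t)=-L+2\int_0^t\Big(\beta_j\sum_bp_bR_{bk}-\lambda\Big).$$

**Lemma 6 (Uniform sector bounds).** *The following hold for every schedule and all sufficiently small $\alpha$.*

*(a) The variables $z$, $m$ and the logarithmic derivatives of $z$ are bounded for all time. If $\theta_j=0$, then $Z_j\le C\alpha^2e^{-2\lambda t}$. Under (4), the logits are also bounded, uniformly for $\|W(0)\|_F\le1$ and $\mu$ in a bounded set.*

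*(b) If $\int_0^tZ_j\le1$, then on $[0,t]$,*
$$C^{-1}e^{\Lambda_{kj}}\le Y_{kj}\le Ce^{\Lambda_{kj}},\qquad z_{ka}\le Ce^{\Lambda_{kj}}.$$
*There is $\iota>0$ such that $\int_0^t\sum_ke^{\Lambda_{kj}}\le\iota$ implies $\int_0^tZ_j\le1$.*

*(c) If $r_j>0$, then $U_{kj}(t)\le U_j^\infty+C\alpha^2$ for all $k$ and $t$.*

*Proof.* (a) For $V=Z_j/2+\sum_bp_bm_{bj}^2/(2\kappa)$, equation (3) gives
$$\dot V=\sum_{b,k}p_bR_{bk}E_{bkj}(\theta_j-E_{bkj})-2\lambda V\le\theta_j^2/4-2\lambda V.$$
This bounds $z$ and $m_{bj}$, and gives the zero-target estimate. Each $m_i$ then solves a damped linear equation with bounded forcing. The function $F$ is globally bounded, since $q_{bk}\le2q_{bk}/(q_{bk}+\bar q_{G(b)k})\le2$. Hence (4) bounds the logits.

(b) Solving the memory equation gives
$$\big|E_{bkj}(t)-\theta_j[f+(1-f)e^{-\Delta t}]\big|\le CZ_j(t)+C\int_0^te^{-\Delta(t-t')}Z_j(t')\,dt'. \tag{7}$$
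Therefore
$$\Big|X_{kj}(t)-2f\theta_j\int_0^t\sum_bp_bR_{bk}\Big|\le C+C\int_0^tZ_j .$$
The first claim follows from (6) and $g_a\le\bar g_j$. For the second, as long as $\int Z_j\le1$ we have $\int Z_j\le C\iota$. Choose $C\iota<1$ and use continuity.

(c) Drop the index $j$. Write $U_k=U_k^+-U_k^-$ according to the signs of the gains, and put $n=\alpha^2\max_k\sum_a|g_a|\zeta_{ka}$. By (6), $U_k^-\le n$ if $X_k\ge0$, and $U_k^+\le n$ if $X_k\le0$.

Let $m^\infty=\kappa/(\bar gP)$. Since $r>0$, we have $(1-f)\theta>m^\infty$. On bounded intervals $Z=O(\alpha^2)$, so there is a fixed time $t_\circ$ at which every $m_b$ exceeds $m^\infty$.

Suppose that $t'$ is the first time at which some $U_k^+$ reaches $U^\infty+2n/f$. Then $t'>t_\circ$, and on $[t_\circ,t']$,
$$\dot m_b\ge\kappa(\theta-U^\infty-2n/f)-\Delta m_b,\qquad\text{so}\qquad m_b\ge m^\infty-2(1-f)n/f .$$
At $t'$ we have $U_k^+>n$, and hence $U_k^-\le n$. Since $\theta-U^\infty-m^\infty=\lambda/(\bar gP)$, it follows that $E_{bk}(t')\le\lambda/(\bar gP)-n$ for every $b$. By continuity and (3), all positive-gain paths of expert $k$ decrease just before $t'$. This contradicts the choice of $t'$. □

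**Lemma 7 (No early crossing).** *Let $\delta$ be regular for a timetable $\tau$. Suppose that, on $[0,\tau_\delta L]$ and for every $j$,*
$$\sum_ke^{\Lambda_{kj}(t)}\le Ce^{2r_j(t-\tau_jL)}+o(1/L), \tag{8}$$
*where the first term is omitted if $\tau_j=\infty$. Then $T(\delta)\ge\tau_\delta L-O(1)$.*

*Proof.* Take $t\le\tau_\delta L-A$, with $A$ a large constant. Lemma 6(b) gives $Z_j(t)\le Ce^{-2r_jA}+o(1)$ if $\tau_\delta\le\tau_j<\infty$, and $Z_j(t)=o(1)$ if $\tau_j=\infty$. For the remaining sectors, Lemma 6(c) gives
$$(\theta_j-U_{kj})^2\ge(\theta_j-U_j^\infty)^2-o(1)\quad\text{for every }k.$$
By (5), $\mathcal E(t)$ is at least the left limit of $\mathcal E_\tau$ at $\tau_\delta$, minus an error that is arbitrarily small for large $A$ and small $\alpha$. That left limit exceeds $\delta$. □

For $\theta_j>0$, put $e_j=\min\{f\theta_j,\lambda/(\bar g_jP_j)\}>0$.

**Lemma 8 (Settling after pooling).** *Let $\theta_j>0$. Suppose that $t_1\to\infty$, that $\sup_{[0,t_1]}Z_j=o(1)$, and that all training cells of rule $c(j)$ use expert $l$ on $[t_1,t_2)\subset[0,SL]$. Then, on $[t_1,t_2]$,*
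$$X_{lj}\ge0,\qquad E_{bj}\ge e_j-o(1),\qquad \dot Y_{lj}/Y_{lj}\ge2\min(r_j,0)-o(1).$$
*If $r_j\le0$, then $\dot Y_{lj}/Y_{lj}=2r_j+o(1)$. If $r_j>0$, then for $t'\in[t_1,t_2]$,*
$$\int_{t'}^{t_2}|U_{lj}-U_j^\infty|\le C\big(1+|\log Y_{lj}(t')|\big). \tag{9}$$

*Proof.* If $r_j\le0$, then $\Lambda_{kj}\le-L$. Lemma 6(b) gives $Z_j\le C\alpha^2$ on $[0,SL]$, and the claims follow from (7).

Let $r_j>0$, and drop $l$ and $j$. By (7), the residuals are positive up to $t_1$ and equal $f\theta+o(1)$ at $t_1$. In particular, $X(t_1)>0$. After $t_1$, differences between the residuals of two cells decay at rate $\Delta$. Each residual is therefore within $o(1)$ of $E=\sum_bp_bE_b/P$.

Set $V=E-\lambda/(\bar gP)$ and $Q=\sum_ag_a^2z_a$. Then $V(t_1)>0$, and (3) gives
$$\dot Y/Y=2\bar gPV,\qquad \dot V=-(2PQ+\Delta)V+\lambda(U^\infty-U)+2\lambda(U-Q/\bar g). \tag{10}$$
While $X\ge0$, negative-gain paths are $O(\alpha^2)$, so $U-Q/\bar g\ge-C\alpha^2$. Also $U^\infty-U\ge-C\alpha^2$, by Lemma 6(c). Thus (10) implies $V\ge-C\alpha^2$. Consequently $E>0$, so $X$ keeps increasing and these bounds hold up to $t_2$.

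The same bounds and (10) give
$$\lambda|U^\infty-U|\le\dot V+CV+C'\alpha^2 .$$
Integrate, using $2\bar gP\int_{t'}^{t_2}V=\log(Y(t_2)/Y(t'))$, the boundedness of $V$ and $Y$, and $\alpha^2L\to0$. This proves (9). □

## D SEEDING AND CAPTURE

We work in one cluster at a time.

**Lemma 9 (Seed route).** *There is $\varepsilon_0\in(0,1]$ such that, for almost every $W(0)$ with $\|W(0)\|_F<\varepsilon_0$, the seed route is well defined and constant on groups.*

*Fix such a $W(0)$. Let $t_0=SL$ if $\rho\le0$. If $\rho>0$, let $t_0=L/\rho-A$, where $A$ is any sufficiently large constant. The true training route equals the seed route on $[C,t_0]$, and*
$$\int_0^{t_0}Z_j\le1,\qquad \Lambda_{kj}(t)=2r_{kj}^0t-L+O(1)\quad(t\le t_0). \tag{11}$$
*If $\rho>0$, then also*
$$e^{\nu t_0}w(t_0)=\xi+O(e^{-\rho A})+o(1),\qquad e^{\nu t_0}Z_j(t_0)=O(e^{-\rho A}). \tag{12}$$
*The constants do not depend on $A$.*

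*Proof.* Use the norm $\|w\|^2=\sum_{b,b'}(H^{-1})_{bb'}\langle w_b,w_{b'}\rangle$, for which $\|w\|\le\|W\|_F$. Let $\Pi$ subtract the mean over experts. Since $\sum_kF_{bk}=0$, Lemma 5 gives
$$HF(w)=\mathcal Aw+\mathcal N(w),\qquad \mathcal A=HB_0\Pi,$$
where $\mathcal N$ vanishes to second order at $0$. The operator $\mathcal A$ is self-adjoint and nonpositive. Its kernel consists of the configurations whose centered logits are constant on groups. On a small complex ball, $\mathcal N$ is holomorphic and
$$\|\mathcal N(w)-\mathcal N(w')\|\le C_0(\|w\|+\|w'\|)\|w-w'\|.$$

Without the task loss, $\tilde w^0=e^{\nu t}w^0$ solves
$$\tilde w^0(t)=e^{\mu\mathcal At}w(0)+\mu\int_0^te^{\mu\mathcal A(t-t')}e^{\nu t'}\mathcal N\big(e^{-\nu t'}\tilde w^0(t')\big)\,dt'. \tag{13}$$
Choose $\varepsilon_0$ so that $3\varepsilon_0$ is less than the radius of that ball and $6\mu C_0\varepsilon_0/\nu\le1/2$. The right side of (13) is then a contraction, with constant $1/2$, on paths of supremum norm at most $3\varepsilon_0$. Its fixed point has norm at most $2\|w(0)\|$. It is holomorphic in $w(0)$, being a uniform limit of Picard iterates.

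The integrand is $O(e^{-\nu t'})$, and $e^{\mu\mathcal At}$ converges to the projection onto $\ker\mathcal A$. Hence $\tilde w^0(t)$ converges, uniformly in $w(0)$, to a holomorphic limit $\xi\in\ker\mathcal A$. If all cells start with the same logits, then $F=0$ along the solution and $\xi=w(0)$. Thus no difference $\xi_{bk}-\xi_{bk'}$ with $k\ne k'$ vanishes identically, and its real zero set has measure zero. The linear map $W(0)\mapsto w(0)$ is onto, which proves the first claim.

For the true flow, put $\tilde w=e^{\nu t}w$ and $I(t)=\int_0^te^{\nu t'}\sum_jZ_j(t')\,dt'$. The task loss adds a term of norm at most $CI(t)$ to (13). By the contraction estimate and continuity,
$$\sup_{[0,t]}\|\tilde w-\tilde w^0\|\le2CI(t)$$
as long as $I(t)$ is below a small constant. Each $\xi_b$ has a strict maximum. There are therefore fixed $t_s$ and $\iota'\in(0,1]$ such that the true route is the seed route on $[t_s,t]$ whenever $I(t)\le\iota'$.

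Up to any such $t$, the estimates in (11) hold, and Lemma 6(b) gives
$$e^{\nu t}Z_j(t)\le Ce^{\rho t-L},\qquad I(t)\le C\int_0^te^{\rho t'-L}dt'.$$
For $t\le t_0$, the last bound is $o(1)$ if $\rho\le0$ and $O(e^{-\rho A})$ if $\rho>0$. So $I$ does not reach $\iota'$ by time $t_0$, and all the claims follow. □

Suppose $\rho>0$. The exposures are Lipschitz, so their formula in (11) extends over any further bounded interval. Since $2r^0_{kj}\le\rho-\nu$,
$$e^{\Lambda_{kj}(t)}=O\big(e^{-L}+e^{-\nu L/\rho}\big)=o(1/L)\qquad\text{for }t\le L/\rho+O(1). \tag{14}$$

For the rest of this appendix, the cluster is learnable, $\rho>0$, and the leader $l$ is unique. Let $j_*$ be a maximizing sector, chosen as in Assumption 4 for a table router. Write
$$Y_j=Y_{lj},\qquad Y_*=Y_{lj_*},\qquad \underline r=\min(r_*,0).$$
Then $\underline r>-\lambda$ and $\nu+2\underline r=\min(\rho,\nu)>0$. From here to the end of this appendix, $j$ ranges over the sectors of the cluster with $\theta_j>0$.

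Call an interval *good* if the following hold uniformly on it:

- **(G1)** $X_{lj}\ge0$ and $E_{bj}\ge e_j/2$.
- **(G2)** $\dot Y_j\ge2\underline rY_j-o(Y_j+Y_*)$.
- **(G3)** $\alpha^2e^{-2\lambda t}+\sum_{k\ne l}\sum_j\sum_{a\in I_j}z_{ka}=o(Y_*)$.

Fix $k\ne l$. By (4) and Lemma 5, the gaps $d_b=w_{bl}-w_{bk}$ solve
$$\dot d=-\nu d+HJ(t)+\mu HB(w(t))\,d,\qquad J_b=p_b\big[(\Sigma(q_b)s_b)_l-(\Sigma(q_b)s_b)_k\big]. \tag{15}$$
We view (15) as a linear equation whose coefficients are supplied by the true trajectory.

Write $D\sim D'$ if $D$ and $D'$ are distinct families that meet a common group. Let $n(D,j)$ be the distance in this graph from $D$ to the families that meet rule $c(j)$. The distance $n(D,j_*)$ is always finite. For a table router this follows from the choice of $j_*$, and for a shared router from the definition of a cluster. For $0<x<1$, define
$$\sigma_D^x=\sum_jx^{n(D,j)}Y_j,\qquad x^\infty=0 .$$

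**Lemma 10 (Invariant bands).** *For a shared router, there are $\epsilon\in(0,1/2)$, $\Gamma\ge1$ and $\mu_0\in(0,1/\Gamma)$, independent of $W(0)$, with the following property. Let $\mu\le\mu_0$, let $\vartheta\in\{1,2\}$, and let $\alpha$ be sufficiently small. Any solution of (15) that satisfies*
$$\frac{\epsilon}{\vartheta}\,\sigma_D^{\epsilon\mu}<d_b<\vartheta\,\Gamma\,\sigma_D^{\Gamma\mu}\qquad\text{for all families }D\text{ and all }b\in D \tag{16}$$
*at the start of a good interval satisfies it throughout that interval. For a table router and any $\mu>0$, the same holds for some $\epsilon<1/\mu$, with the upper bound omitted.*

*Proof.* In the shared case, the constants below are independent of $\epsilon$, $\Gamma$, $\mu\le1$ and $W(0)$. In the table case they may depend on $\mu$.

*Task term.* Let $Y_D=\sum_{j:\,n(D,j)=0}Y_j$. By (6), (G1) and (G3),
$$C^{-1}Y_j-o(Y_*)\le U_{lj}\le CY_j .$$
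Other experts contribute $o(Y_*)$ to $s_b$, and so do zero-target sectors, by Lemma 6(a). The coefficient of $s_{bl}$ in $J_b$ is $p_bq_{bl}(1-q_{bl}+q_{bk})$. It is bounded away from zero because the logits are bounded. Since $H$ is positive within families and zero between them,
$$C^{-1}Y_D-o(Y_*)\le(HJ)_b\le CY_D+o(Y_*)\qquad(b\in D). \tag{17}$$

*Barriers.* The definition of graph distance gives
$$\sigma_D^x\le Y_D+x\sum_{D'\sim D}\sigma^x_{D'},\qquad x\sigma_{D'}^x\le\sigma_D^x\ \ (D'\sim D),\qquad \sigma^x_D\ge x^{|\mathcal B|}Y_* . \tag{18}$$
The last inequality absorbs every $o(Y_*)$ into $o(\sigma_D^x)$. By (G2) and Lemma 6(a),
$$(2\underline r-o(1))\,\sigma_D^x\le\dot\sigma_D^x\le C\sigma_D^x .$$
Write $\underline\sigma=\sigma^{\epsilon\mu}$ and $\bar\sigma=\sigma^{\Gamma\mu}$. Consider a first contact with the boundary of (16), at a cell $b\in D$. All gaps are positive at that time.

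*Lower contact.* By Lemma 5 and compactness, the off-diagonal entries of $B$ within a group are at least $1/C$. Thus (17) and (18) yield
$$\begin{aligned}\dot d_b&\ge-\nu\epsilon\underline\sigma_D+C^{-1}\Big(Y_D+\epsilon\mu\sum_{D'\sim D}\underline\sigma_{D'}\Big)-C\mu\max_{b'\in D}d_{b'}-o(Y_*)\\&\ge\big(C^{-1}-\nu\epsilon-o(1)\big)\underline\sigma_D-C\mu\max_{b'\in D}d_{b'} .\end{aligned} \tag{19}$$
The lower barrier has derivative at most $C\epsilon\underline\sigma_D$. For a table router, the maximum in (19) is $d_b\le\epsilon\underline\sigma_D$. A small $\epsilon$ then makes $\dot d_b$ strictly larger than the derivative of the barrier. For a shared router, the maximum is at most $2\Gamma(\Gamma/\epsilon)^{|\mathcal B|}\underline\sigma_D$. The same strict inequality holds if $\epsilon$ is small and $\mu$ is sufficiently small in terms of $\epsilon$ and $\Gamma$.

*Upper contact.* For $\Gamma\mu<1$, (17) and (18) give
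$$\dot d_b\le-\nu d_b+CY_D+C\mu\Gamma\Big(\bar\sigma_D+\sum_{D'\sim D}\bar\sigma_{D'}\Big)+o(Y_*)\le(-\nu\vartheta\Gamma+C')\bar\sigma_D .$$
The upper barrier has derivative at least $\vartheta\Gamma(2\underline r-o(1))\bar\sigma_D$. This is strictly larger when $\Gamma\min(\rho,\nu)\ge2C'$.

Choose $\epsilon$ and $\Gamma$ first, and then $\mu_0$. There are finitely many seed routes, so one choice serves every possible positive value of $\rho$. The strict inequalities persist almost everywhere just before the contact, by continuity of $d$ and the barriers. The distance to the barrier is then increasing, so contact is impossible. □

**Lemma 11 (Capture).** *Under Assumption 4, every training and held-out cell of the cluster uses expert $l$ on $[L/\rho+C,SL]$.*

*Proof.* We may assume $K\ge2$ and $S>1/\rho$. We treat all $k\ne l$ simultaneously. Put $t_0=L/\rho-A$ and $t_1=L/\rho+A'$, where the constants $A$ and then $A'$ will be chosen large.

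*Step 1: the leader keeps its seed cells on $[t_0,t_1]$.* By (14) and Lemma 6(b), $\sup_{[0,t_1]}Z_j=o(1)$. Equation (7) then gives (G1), with $E_{bkj}=f\theta_j+o(1)$ on $[t_0,t_1]$.

On this bounded window, $\Lambda_{kj}=2r^0_{kj}L/\rho-L+O(1)$ for every expert. Uniqueness of the leader and $r_*>-\lambda$ give (G3). If $r_{lj}^0<r_*$, then $Y_j=o(Y_*)$, and (G2) follows from $|\dot Y_j|\le CY_j$. If $r^0_{lj}=r_*$, then $\dot Y_j/Y_j\ge2r_*-o(1)$ for as long as the leader keeps its seed cells. The window is therefore good up to the first time that a gap vanishes at one of those cells.

Split $d=d^{\rm f}+d^{\rm h}$. The forced part solves (15) with $d_b^{\rm f}(t_0)=2\epsilon\sigma_D^{\epsilon\mu}(t_0)$ for $b\in D$, and $d^{\rm h}$ solves the homogeneous equation. While the window is good, $d^{\rm f}$ satisfies (16) with $\vartheta=1$, and so is positive.

Since $w(t_0)=o(1)$ and $\dot w=O(\|w\|)+o(1)$, we have $B(w(t))=B_0+o(1)$ on the window. The vector $(\xi_{bl}-\xi_{bk})_b$ is constant on groups. Thus (12) and the nonexpansiveness of $e^{\mu HB_0t}$ give
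$$e^{\nu t}d_b^{\rm h}(t)=\xi_{bl}-\xi_{bk}+O(e^{-\rho A})+o(1), \tag{20}$$
with the $O(\cdot)$ constant independent of $A$ and $A'$. Fix $A$ so that the right side is positive at every seed cell of the leader. At those cells both parts of the gap are positive, so no gap can vanish. The whole window is good.

*Step 2: all training cells are captured by time $t_1$.* The leader has kept its seed cells, so $\Lambda_{lj_*}(t_1)\ge2r_*t_1-L-C$. Lemma 6(b) gives
$$e^{\nu t_1}Y_*(t_1)\ge C^{-1}e^{\rho A'},$$
with $C$ independent of $A'$. By (18) and (20), a large $A'$ makes $|d_b^{\rm h}(t_1)|\le\frac\epsilon2\sigma_D^{\epsilon\mu}(t_1)$. The true gaps then satisfy (16) at $t_1$ with $\vartheta=2$.

*Step 3: capture persists.* Let $t_2$ be the first later time at which a gap vanishes, or $SL$ if this is earlier. On $[t_1,t_2]$, Lemma 8 gives (G1). It also gives $\dot Y_j/Y_j\ge2\underline r-o(1)$ for every sector with $r_j\ge\underline r$, including $j_*$.

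If $r_j<\underline r$, then $r^0_{lj}\le r_j<r_*$, so $Y_j(t_1)=o(Y_*(t_1))$. By Lemma 8, the ratio $Y_j/Y_*$ decreases afterwards. Hence (G2) holds for these sectors too. The left side of (G3) decays at rate $2\lambda>-2\underline r$, so (G3) persists. The interval is good, and Lemma 10 keeps all gaps positive at $t_2$. Therefore $t_2=SL$.

*Step 4: held-out cells.* The router gradient vanishes on vectors orthogonal to the training inputs, so $W$ decays like $e^{-\nu t}$ on them. By Assumption 3 and (16), each held-out gap is at least $C^{-1}Y_*-Ce^{-\nu t}$ on $[t_1,SL]$. The quantity $e^{\nu t}Y_*$ is bounded away from zero at $t_1$ and grows at rate at least $\min(\rho,\nu)-o(1)$. These gaps are therefore positive after a further bounded time. □

## E PROOF OF THEOREM 1

*Proof.* We may enlarge $S$ beyond every finite $\tau_j$. Part (i) follows from Lemmas 9 and 11.

We first compute the exposures. If $r_j\le0$, then $\Lambda_{kj}\le-L$. If the cluster has $\rho\le0$, then all its seed rates are negative, and (11) gives $\Lambda_{kj}\le-L+C$ on $[0,SL]$. Hence (8) holds, and $\int_0^{SL}Z_j\le1$, whenever $\tau_j=\infty$.

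Now let $\tau_j<\infty$. For $k\ne l$, the quantity $e^{\Lambda_{kj}}$ is $o(1/L)$ until capture, by (14), and decreases afterwards. For the leader and $L/\rho\le t\le SL$, part (i) gives
$$\Lambda_{lj}(t)=-L+2r^0_{lj}\frac L\rho+2r_j\Big(t-\frac L\rho\Big)+O(1)=2r_j(t-\tau_jL)+O(1). \tag{21}$$
Together with (14), this proves (8). Moreover $\tau_j>1/\rho$, since
$$2r_j(\tau_j-1/\rho)=1-2r^0_{lj}/\rho\ge\nu/\rho .$$

Take $t_j=\tau_jL-A''$, with $A''$ a large constant. This time comes after capture. By (8), (21) and Lemma 6(b), we have $\int_0^{t_j}Z_j\le1$ and $Y_{lj}(t_j)\ge1/C$. With (9), this gives
$$\int_0^{t_j}\max_k|U_{kj}|\le C,\qquad \int_{t_j}^{SL}|U_{lj}-U_j^\infty|\le C .$$
After $t_j$, the held-out cells of the cluster use the leader. The right side of (5) is Lipschitz in the bounded variables $U_{kj}$, so summing over sectors proves (ii).

The lower bound in (iii) is Lemma 7. For the upper bound, suppose that $\mathcal E>\delta$ on $[\tau_\delta L,\tau_\delta L+x]\subset[0,SL]$. Part (ii) gives $x\,(\delta-\mathcal E_\tau(\tau_\delta))\le C$, so $x$ is bounded.

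Finally, $z=O(\alpha^2)$ on bounded time intervals. The memory equation then makes the training residual equal to $[f+(1-f)e^{-\Delta t}]y+O(\alpha^2)$, which proves the training claim. □

## F PROOFS OF THE COMPARISONS

*Proof of Proposition 2.* Every schedule has $\Lambda_{kj}(t)\le2r_jt-L$. Thus (8) holds for $\tau^A$, uniformly over schedules, and Lemma 7 proves (i).

Under aligned grouping with a separated router, the clusters are the rules. The seed route sends each rule to one expert $l$. Hence $r^0_{lj}=r_j$, while $r^0_{kj}=-\lambda$ for $k\ne l$. In each learnable cluster, $\rho>0$, the leader is unique, and the rule meets the only group. Assumption 4 holds, and (2) equals $\tau^A$. Theorem 1 proves (ii). □

*Proof of Theorem 3.* For $\gamma>0$, the timetable $\gamma\tau^A$ has the same staircase values as $\tau^A$. So $\delta$ is regular for it, with crossing point $\gamma\tau^A_\delta$.

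(i) Sectors with $r_j\le0$ or $\rho\le0$ have $e^{\Lambda_{kj}}=O(\alpha^2)$ on every interval $[0,SL]$, as in Appendix E. For the others, (14) applies up to $L/\rho$. Afterwards, (11) and $\dot\Lambda_{kj}\le2r_j$ give
$$\Lambda_{kj}(t)\le2r_jt-L\Big(1+\frac{2(r_j-r^0_{kj})}{\rho}\Big)+O(1).$$
These estimates do not use Assumption 4. Every rule is split, so $r^0_{kj}<r_j$ for all these finitely many pairs $(k,j)$. Hence (8) holds for $\gamma\tau^A$ with some $\gamma>1$, and Lemma 7 applies.

For the other two parts, suppose that the timetable (2) satisfies $\gamma_-\tau^A\le\tau\le\gamma_+\tau^A$. Then
$$\gamma_-\tau_\delta^AL-O(1)\le T(\delta)\le\gamma_+\tau^A_\delta L+O(1). \tag{22}$$
The lower bound follows from Lemma 7, since (8) for $\tau$ implies (8) for $\gamma_-\tau^A$. The upper bound follows from Theorem 1(ii), since $\mathcal E_\tau(s)\le\mathcal E_{\tau^A}(\tau^A_\delta)<\delta$ for $s\ge\gamma_+\tau_\delta^A$.

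(ii) We have $\rho\ge\nu-2\lambda>0$ and $0\le r_j-r^0_{lj}\le\bar\beta$. Substitute these bounds into (2) and apply (22).

(iii) Let $\varphi_j$ be the leader's seed share of rule $c(j)$, and let $j_*$ be a maximizing sector of the same cluster. For $\theta_j>0$, formula (2) becomes
$$\frac{\tau_j}{\tau^A_j}=1+\frac{2\bar\beta(1-\varphi_j)}{\nu-2\lambda+2\bar\beta\varphi_{j_*}}.$$
This expression is nonincreasing in both shares, and equals $\Psi(\varphi)$ when both equal $\varphi$. It therefore lies in $[\Psi(\varphi_+),\Psi(\varphi_-)]$, and (22) completes the proof. □

## G LIMITATIONS

The analysis retains orthogonal rule-specific sectors, balanced initialization and gradient flow. Router inputs are fixed, and the router starts in a ball whose radius is small but independent of $\alpha$. The bounded remainders need not be uniform in $\nu$ or $W(0)$. We report no experiments.

Outside Assumption 4, we prove only lower bounds on the generalization time. This concerns tied leaders, which can occur with equal cell masses, shared routers with large $\mu$, and table routers whose leading rule misses a group in its cluster.

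Finally, we omit load-balancing and router $z$ losses. An unaligned grouping gains speed here by concentrating a whole cluster on one expert. This is harmless when each expert holds the full dictionary, and may not be when expert capacity is limited.
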